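\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\med}{\operatorname{med}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Limits to learning in a Boltzmann mean-field game:\\ multiple balanced growth paths and a low-growth trap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Lucas--Moll game for knowledge growth with the polynomial learning kernel. An agent learns $K$ times as fast from a peer as from someone far ahead, and this advantage decays like the power $\kappa$ of the ratio of their knowledge levels. We consider distributions with a Pareto tail and all isoelastic utilities from linear to logarithmic, under a curvature condition on the learning function and conditions that keep discounted utility finite. We prove that balanced growth paths exist for all $K$ and $\kappa$, which Burger, Kanzler and Wolfram left open.

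Our main result is that the Pareto tail does not determine the growth rate. Fix the rate of long-range learning and let $K$ be large. For $\sqrt K\lesssim\kappa\lesssim K/\log K$ there are at least three balanced growth paths with the same tail. One of them is fast, with a growth rate bounded below uniformly in $K$ and $\kappa$. Another is slow, with a growth rate that tends to zero as $K\to\infty$. For $\kappa\lesssim K/\log K$ slow growth is a trap: starting from any distribution with this tail, one can raise the knowledge of an arbitrarily small fraction of the agents so that every equilibrium is slow in the long run. Both thresholds are sharp up to logarithms. No balanced growth path is fast if $\kappa\lesssim\sqrt{K/\log K}$, and every equilibrium is fast if $\kappa\ge K$.
\end{abstract}

\section{Introduction}

This paper concerns long-run growth in the Boltzmann mean-field game (BMFG) of Lucas and Moll \cite{LM}. Agents divide their time between producing and searching for better informed agents, whose knowledge they then adopt. The distribution of knowledge solves a forward Boltzmann equation, and the search effort is obtained from a backward Hamilton--Jacobi--Bellman equation. The solutions of most interest in economics are balanced growth paths (BGPs), along which all quantiles of the distribution grow at one exponential rate, see \cite{ABLLM}.

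The existing theory of BGPs assumes that every knowledge gap is equally easy to close. In that case Burger, Lorz and Wolfram \cite{BLW,BLW2} constructed BGPs with a Pareto tail for the linear utility. For the model with diffusion, BGPs were obtained in \cite{PRV,PR}, and long-time results in a regime without BGPs in \cite{BNRR}. Lucas and Moll also proposed \emph{limits to learning}, meaning a kernel that makes large gaps harder to close. Burger, Kanzler and Wolfram \cite{BKW} analysed this variant with general utilities. They proved short-time existence and monotonicity properties, studied the propagation of Pareto tails, and posed the existence of BGPs as an open problem.

It is well known that initial conditions matter in models of knowledge diffusion through the \emph{tail}: different tails support different growth rates \cite{Lut,BPT}. We show that limits to learning produce a different kind of history dependence. Two economies can have the same preferences, the same learning technology and exactly the same tail, and yet their growth rates can differ by an arbitrarily large factor. The slower economy can even be the one that starts with more knowledge.

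\subsection{The Boltzmann mean-field game}

With the polynomial kernel of \cite{LM,BKW}, an agent who spends the fraction $s$ of their time on learning adopts the knowledge of an agent who knows $e^d$ times as much at the rate $\tilde\alpha(s)(\delta+(1-\delta)e^{-\kappa d})$. Here $\delta\in(0,1]$ and $\kappa>0$. We set $K=1/\delta$ and $\alpha=\delta\tilde\alpha$, and write this rate as $\alpha(s)k(d)$ with
\begin{equation}\label{e:k}
k(d)=1+\Lambda e^{-\kappa d},\qquad \Lambda=K-1,\qquad d\ge0 .
\end{equation}
Thus $\alpha$ is the rate of long-range learning, and $\max(1,Ke^{-\kappa d})\le k(d)\le K$. The original model is the case $K=1$. \emph{Whenever $K$ varies, $\alpha$ is kept fixed}, so a larger $K$ only adds opportunities to learn from peers.

From now on $x,y,z$ denote logarithms of knowledge levels. The utility is isoelastic with relative risk aversion $1-\beta\in[0,1]$, that is $U(w)=(w^\beta-1)/\beta$, and $U=\log$ for $\beta=0$. On the infinite horizon the game reads
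\begin{subequations}\label{e:bmfg}
\begin{align}
\pa_tf(x,t)&=f(x,t)\int_{-\infty}^xk(x-y)a(y,t)f(y,t)\md y-a(x,t)f(x,t)\int_x^\infty k(z-x)f(z,t)\md z,\label{e:f}\\
rV-\pa_tV&=\max_{s\in[0,1]}\big[U((1-s)e^x)+\alpha(s)B(x,t)\big],\label{e:V}\\
B(x,t)&=\int_x^\infty\big(V(z,t)-V(x,t)\big)k(z-x)f(z,t)\md z ,\label{e:B}
\end{align}
\end{subequations}
with $f(\cdot,0)=f_I$. Here $r$ is the discount rate, $B$ is the benefit from search, $S(x,t)$ is the maximiser in \eqref{e:V}, and $a=\alpha(S)$. We measure growth by the median $\med(t)$ of $f(\cdot,t)$ and set
\[
\underline\gamma=\liminf_{t\to\infty}\frac{\med(t)}t,\qquad \overline\gamma=\limsup_{t\to\infty}\frac{\med(t)}t .
\]
Along a BGP we have $f(x,t)=\phi(x-\gamma t)$, and both numbers equal $\gamma$.

\subsection{Our contribution}

All results hold under Assumptions \ref{a:alpha}--\ref{a:tail} below, which fix the Pareto exponent $1/\theta$. We find positive constants $L,K_0,C_0,C_1,\gamma_*$, independent of $K$, $\kappa$ and $f_I$, such that the following holds with
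\begin{equation}\label{e:h}
h=\frac{L\log K}{K}.
\end{equation}
Call an equilibrium \emph{fast} if $\underline\gamma\ge\gamma_*$. For $K\ge K_0$, call it \emph{slow} if $\overline\gamma\le C_1\alpha(h)$. This bound is smaller than $\gamma_*$ and tends to zero as $K\to\infty$.
\begin{itemize}
\item \emph{Existence.} For all $K\ge1$ and $\kappa>0$ there is a BGP (Theorem \ref{t:bgp}), and every initial distribution admits an equilibrium (Theorem \ref{t:exist}).
\item \emph{Multiplicity.} If $K\ge K_0$ and $C_0\sqrt K\le\kappa\le1/h$, there are at least three BGPs with the same Pareto tail. One is fast and one is slow (Theorem \ref{t:three}).
\item \emph{The low-growth trap.} Let $K\ge K_0$ and $\kappa\le1/h$. If the initial distribution has one sufficiently steep drop far out in its tail, then \emph{every} equilibrium is slow (Theorem \ref{t:trap}). Such a drop can be created in any initial distribution, including that of a fast BGP, by moving an arbitrarily small fraction of the agents upwards (Corollary \ref{c:dense}).
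\item \emph{Sharpness.} If $K\ge K_0$ and $\kappa^2\le1/h$, every BGP is slow (Theorem \ref{t:allslow}). If $\kappa\ge K$, every equilibrium is fast (Theorem \ref{t:notrap}). The latter statement includes the original model.
\end{itemize}
For $\kappa=K^{b}$ and large $K$ this gives three regimes. All BGPs are slow if $b<\frac12$, fast and slow BGPs coexist if $\frac12<b<1$, and all BGPs are fast if $b\ge1$.

The mechanism has two parts. First, learning from peers steepens the distribution just ahead of a dense group of agents, and the steep profile keeps the group together as it moves. We show that this feedback persists in every equilibrium, using only a weak monotonicity property of the optimal effort. Second, inside a narrow cluster an agent can keep up at half the average learning rate. Comparison with such a free rider forces the average effort to be small, and with it the rate at which knowledge is drawn from the tail.

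Both parts have relatives elsewhere. For constant $a$ a BGP solves $\gamma\log\phi+aW*\phi=\text{const}$ with $W(x)=\int_0^{|x|}k$, which is the steady state equation of an aggregation--diffusion model. For degenerate diffusion, Delgadino, Yan and Yao \cite{DYY} showed that potentials with two scales can support a narrow and a flat steady state together. Free riding on the learning of others is familiar from strategic experimentation \cite{BH}, where better connections can reduce the production of knowledge \cite{MP}. Our proofs do not use these results.

Section \ref{s:analysis} treats the two equations separately and then the coupled system. Section \ref{s:free} contains the free rider argument. Section \ref{s:bgp} is devoted to BGPs and Section \ref{s:trap} to the trap.

\subsection{Notation and assumptions}

We write $F(x,t)=\int_{-\infty}^xf$ and $G=1-F$, with $G_I=G(\cdot,0)$ and $\med(t)=\sup\{x:G(x,t)\ge\frac12\}$. We also set $\bar a(t)=\int af\md x$, $\bar\alpha=\alpha(1)$ and $x_\pm=\max(\pm x,0)$. The following assumptions are in force throughout.

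\begin{assumption}[Learning function]\label{a:alpha}
The function $\alpha\in C([0,1])\cap C^1((0,1])$ satisfies $\alpha(0)=0$ and $\alpha'>0$, and $s^{1/p}\alpha'(s)$ is non-increasing for some $p>1$.
\end{assumption}

\begin{assumption}[Finite discounted utility]\label{a:r}
The parameters satisfy $\theta>0$, $\beta\theta<1$ and $r>\beta\theta\bar\alpha$.
\end{assumption}

\begin{assumption}[Pareto tail]\label{a:tail}
The initial datum $f_I$ is a probability density, and $e^{x/\theta}G_I(x)$ has a limit in $(0,\infty)$ as $x\to\infty$.
\end{assumption}

Assumption \ref{a:alpha} implies that $\alpha$ is strictly concave with $\alpha'(0+)=\infty$. It covers the standard choice $\alpha(s)=\alpha_0s^\eta$, $0<\eta<1$, with $p=1/(1-\eta)$. We set $u(x)=U(e^x)$ and $\psi(s)=-U(1-s)$. Then $\psi$ is convex and increasing, and
\[
U((1-s)e^x)=u(x)-e^{\beta x}\psi(s),\qquad u'(x)=e^{\beta x}=1+\beta u(x),\qquad u(x)\ge x,\qquad \psi(s)\ge s .
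\]

An \emph{equilibrium} is a solution of \eqref{e:bmfg} in which $f\in C([0,\infty);L^1(\R))$ is a curve of probability densities, $V$ and $\pa_tV$ are continuous, and the transversality condition
\begin{equation}\label{e:trans}
\|V-u/r\|:=\sup_{x,t}\frac{|V(x,t)-u(x)/r|}{(1+x_-)e^{r't}}<\infty\qquad\text{for some }r'<r
\end{equation}
holds. A \emph{BGP} is an equilibrium with $f(x,t)=\phi(x-\gamma t)$, where $\gamma>0$ and $\phi$ satisfies Assumption \ref{a:tail}. BGPs that differ by a translation are identified. By translating, any two BGPs can be given the same limit in Assumption \ref{a:tail}.

The letters $c$ and $C$ denote positive constants that depend only on $\alpha,p,\beta,\theta,r$. In particular they do not depend on $K$, $\kappa$, $L$ or $f_I$. The proofs impose finitely many lower bounds on $L$, and then finitely many on $K_0$. We fix $L$ and $K_0$ in this order, depending only on $\alpha,p,\beta,\theta,r$, and such that $1/K\le h\le1$ for $K\ge K_0$. Finally we set
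\[
q=K^{-2p-2},\qquad \omega=3072\,\theta,\qquad c_0=e^{-2p-2}.
\]

\section{Analysis of the Boltzmann mean-field game}\label{s:analysis}

\subsection{The Boltzmann equation}

Let $a:\R\times[0,\infty)\to[0,\bar\alpha]$ be a given measurable function. Since $a$ and $k$ are bounded, \eqref{e:f} has a unique global solution in $C([0,\infty);L^1)$, and this solution is non-negative with mass one \cite[Section 2.1]{BKW}. It satisfies $f\le e^{K\bar\alpha t}f_I$ and $\|\pa_tf\|_{L^1}\le2K\bar\alpha$. Integration of \eqref{e:f} gives
\begin{equation}\label{e:J}
\pa_tG(x,t)=J(x,t):=\iint_{y<x<z}a(y,t)k(z-y)f(y,t)f(z,t)\md y\md z\ge0 .
\end{equation}
We keep track of where learning effort has been spent by means of
\[
M_t(E)=\int_0^t\!\!\int_Eaf\md y\md\tau,\qquad A(t)=M_t(\R),\qquad N(x,t)=\Lambda\int_{-\infty}^xe^{-\kappa(x-y)}M_t(\mathrm dy).
\]
In \eqref{e:J} we have $1\le k(z-y)\le k(x-y)$. Hence, for $t\le t'$ and $\mu=M_{t'}-M_t$,
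\begin{equation}\label{e:logG}
\mu(-\infty,x)\le\log\frac{G(x,t')}{G(x,t)}\le\mu(-\infty,x)+N(x,t')-N(x,t)\le K\mu(-\infty,x).
\end{equation}
The first lemma shows that learning from peers cannot raise the growth rate above $\theta\bar\alpha$.

\begin{lemma}\label{l:tail}
There is a constant $\Gamma$, independent of the function $a$, such that $G(x,t)\le\Gamma e^{\bar\alpha t-x/\theta}$ for all $x$ and $t$.
\end{lemma}

\begin{proof}
Let $\Gamma_T$ be the supremum of $G(x,t)e^{x/\theta-\bar\alpha t}$ over $x\in\R$ and $t\le T$. It is finite by Assumption \ref{a:tail} and \eqref{e:logG}. Fix $x$ and $t\le T$. If $\Gamma_Te^{\bar\alpha t-x/\theta}\ge2$, then $G(x,t)e^{x/\theta-\bar\alpha t}\le\Gamma_T/2$. Otherwise $G(x-d,t-\tau)\le\min(1,2e^{d/\theta-\bar\alpha\tau})$, and an integration by parts gives
\[
N(x,t)\le\Lambda\bar\alpha\int_0^\infty\kappa e^{-\kappa d}\int_0^tG(x-d,t-\tau)\md\tau\md d\le\Lambda\Big(2+\frac1{\kappa\theta}\Big)=:\bar N .
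\]
In this case \eqref{e:logG} yields $G(x,t)\le G_I(x)e^{\bar\alpha t+\bar N}$. Therefore $\Gamma_T\le\max(\Gamma_T/2,\Gamma_0e^{\bar N})$, and we may take $\Gamma=\Gamma_0e^{\bar N}$.
\end{proof}

\subsection{The Hamilton--Jacobi--Bellman equation}

\paragraph{The optimal effort:}
For $b\ge0$ the function $b\alpha-\psi$ has a unique maximiser $\mathsf s(b)\in[0,1]$. We have $\mathsf s(0)=0$, and $\mathsf s(b)=\sup\{s\in(0,1):b\alpha'(s)\ge\psi'(s)\}>0$ for $b>0$. The functions $\mathsf s$ and $\mathsf a=\alpha\circ\mathsf s$ are continuous and non-decreasing. If $m\ge1$ and $mb\alpha'(s)\ge\psi'(s)$, then Assumption \ref{a:alpha} gives $b\alpha'(m^{-p}s)\ge\psi'(m^{-p}s)$. Thus $\mathsf s(b)\ge m^{-p}\mathsf s(mb)$, and the concavity of $\alpha$ implies
\begin{equation}\label{e:doubling}
\mathsf a(mb)\le m^p\mathsf a(b)\qquad\text{for }m\ge1 .
\end{equation}
Whenever $B\ge0$, the optimal rate in \eqref{e:V} is $a=\mathsf a(e^{-\beta x}B)$.

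\paragraph{The value function:}
Let $\mathcal F_\Gamma$ be the set of curves $f\in C([0,\infty);L^1)$ of probability densities that obey the bound in Lemma \ref{l:tail}. On a finite horizon, the monotonicity of $V$ and a weighted monotonicity of $B$ appear in \cite[Section 2.2]{BKW}. We need the following version.

\begin{lemma}\label{l:hjb}
For each $f\in\mathcal F_\Gamma$, equations \eqref{e:V}--\eqref{e:B} have a unique solution satisfying \eqref{e:trans}. It has the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $V\ge u/r$, and $V$ is non-decreasing in $x$. For $y\le z$ and each fixed time,
\begin{align}
B(y)-B(z)&\le\big(V(z)-V(y)\big)\int_y^\infty k(x-y)f(x)\md x,\label{e:BB}\\
a(z)&\le\min\big(K,e^{\kappa(z-y)}\big)^p\,a(y).\label{e:qm}
\end{align}
\item If $f_n,f\in\mathcal F_\Gamma$ and $f_n(t)\rightharpoonup f(t)$ weakly in $L^1$ for every $t$, then the optimal rates satisfy $a_n\to a$ pointwise.
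\item If $f(x,t)=\phi(x-\gamma t)$ with $\gamma>0$, then $V=u/r+e^{\beta\gamma t}w(x-\gamma t)$ for some $w$, and $S$ is a function of $x-\gamma t$. The function $v=V(\cdot,0)$ is $C^1$ and, at $t=0$,
\begin{equation}\label{e:v}
(r-\beta\gamma)v+\gamma v'=u+\gamma/r+H,\qquad\text{where }0\le H\le aB .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\vartheta\in(\beta\theta,1)$ with $\vartheta\bar\alpha<r$, and any $r'\in[\vartheta\bar\alpha,r)$. Since $G\le(\Gamma e^{\bar\alpha t-x/\theta})^\vartheta$, we have
\begin{equation}\label{e:moment}
\int u_+f\md x=\int_0^\infty e^{\beta x}G\md x=O(e^{r't}),\qquad e^{-r't}\int_R^\infty(1+u_+)f\md x\to0\quad(R\to\infty),
\end{equation}
uniformly in $t$ and in $f\in\mathcal F_\Gamma$. Put $\Theta=K\bar\alpha$. For continuous $V$ with $\|V-u/r\|<\infty$, equation \eqref{e:V} is equivalent to $V=\mathcal RV$, where
\[
\mathcal RV(x,t)=\int_0^\infty e^{-(r+\Theta)\tau}\max_s\big[U((1-s)e^x)+(\Theta V+\alpha(s)B)(x,t+\tau)\big]\md\tau
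\]
and $B$ is computed from $V$ by \eqref{e:B}. By \eqref{e:moment}, the operator $\mathcal R$ preserves continuity, and $\mathcal R(u/r)-u/r$ is non-negative with finite norm. For fixed $s$, the quantity $(\Theta V+\alpha(s)B)(x,t)$ is $\Theta$ times an average of $V(\cdot,t)$ over $[x,\infty)$. Since the weight $1+x_-$ is non-increasing, $\mathcal R$ is an order preserving contraction with constant $\Theta/(\Theta+r-r')$. This proves existence, uniqueness and $V\ge u/r$.

(i) Let $V$ be non-decreasing in $x$. Splitting the integral for $B(y)$ at $z$, and using that $k$ is non-increasing, we obtain \eqref{e:BB}. Hence $\Theta V+\alpha(s)B$ is non-decreasing for each $s$, and so is $\mathcal RV$. Iteration from $u/r$ shows that the solution is non-decreasing. For $y\le z\le x$ we have $k(x-z)\le\min(K,e^{\kappa(z-y)})k(x-y)$. Therefore $0\le B(z)\le\min(K,e^{\kappa(z-y)})B(y)$, and \eqref{e:qm} follows from \eqref{e:doubling}.

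(ii) Suppose that $V_n\to V$ pointwise and that $\|V_n-u/r\|$ is bounded. Then the integrals \eqref{e:B} formed with $V_n$ and $f_n$ converge pointwise. This follows from \eqref{e:moment}, Egorov's theorem and the equi-integrability of weakly convergent sequences in $L^1$. By induction and dominated convergence, $\mathcal R_n^j(u/r)\to\mathcal R^j(u/r)$ pointwise for every $j$. These iterates approach the solutions uniformly in $n$ as $j\to\infty$. So the solutions converge pointwise, and then so do $B_n$ and $a_n$.

(iii) Let $W=V-u/r$. For each $\tau>0$ the function $u/r+e^{-\beta\gamma\tau}W(x+\gamma\tau,t+\tau)$ is also a solution. Uniqueness gives the form of $V$ and $S$. The function $w$ is $C^1$ because $V$ is $C^1$ in time. Equation \eqref{e:v} is \eqref{e:V} at $t=0$, with $H=\max_s[\alpha(s)B-e^{\beta x}\psi(s)]$.
\end{proof}

We will often use \eqref{e:qm} in the following form. For $y\le z$,
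\begin{equation}\label{e:pull}
a(y)k(z-y)\ge K^{-p}a(z),\qquad\text{and}\qquad a(y)k(z-y)\ge c_0Ka(z)\quad\text{if }\kappa(z-y)\le2 .
\end{equation}

\subsection{The coupled system}

We first check that statements about all equilibria are not empty.

\begin{theorem}\label{t:exist}
For all $K\ge1$ and $\kappa>0$, and every $f_I$ satisfying Assumption \ref{a:tail}, there is an equilibrium.
\end{theorem}

\begin{proof}
Take $\Gamma$ from Lemma \ref{l:tail}. Consider the curves $f\in\mathcal F_\Gamma$ with $f(0)=f_I$ and $f\le e^{K\bar\alpha t}f_I$ that are $2K\bar\alpha$-Lipschitz in $L^1$. We equip this convex set with weak $L^1$ convergence, locally uniformly in time. It is compact and metrisable by the theorems of Dunford--Pettis and Arzel\`a--Ascoli. Map $f$ to the optimal rate $a$ of Lemma \ref{l:hjb}, and then to the solution $\tilde f$ of \eqref{e:f} with this rate. This is a self-map by Lemma \ref{l:tail}. If $f_n\to f$, then $a_n\to a$ pointwise, and
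\[
\|\tilde f_n(t)-\tilde f(t)\|_{L^1}\le\int_0^t\Big(4K\bar\alpha\|\tilde f_n-\tilde f\|_{L^1}+2K\int|a_n-a|\tilde f\md x\Big)\md\tau .
\]
By Gronwall's lemma the map is continuous. The Schauder--Tychonoff theorem provides a fixed point.
\end{proof}

\paragraph{Individual deviations:}
Fix an equilibrium. A single agent who follows a measurable strategy $s(x,t)$ from time $t_0$ on has a density $g$ that solves the linear equation
\begin{equation}\label{e:g}
\pa_tg(x)=f(x)\int_{-\infty}^xk(x-y)\alpha(s(y))g(y)\md y-\alpha(s(x))g(x)\int_x^\infty k(z-x)f(z)\md z .
\end{equation}
This equation preserves mass and non-negativity. For $s=S$ it is solved by $f$ itself.

\begin{lemma}\label{l:verif}
Let $g(t_0)\le2f(t_0)$ be a compactly supported probability density, and set
\[
\mathcal J(s)=\int_{t_0}^\infty e^{-r(t-t_0)}\int U((1-s)e^x)\,g\md x\md t .
\]
Then $\mathcal J(S)$ is finite, and $\mathcal J(s)\le\mathcal J(S)$ for every strategy with values in $[0,\frac12]$.
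\end{lemma}

\begin{proof}
The density $g$ stays supported in a fixed half-line $[x_*,\infty)$. On bounded time intervals it is dominated by a multiple of $f_I$. We may therefore differentiate and use \eqref{e:V} to get
\[
\frac{\mathrm d}{\mathrm dt}\Big(e^{-rt}\int Vg\md x\Big)=e^{-rt}\int\big(\pa_tV-rV+\alpha(s)B\big)g\md x\le-e^{-rt}\int U((1-s)e^x)g\md x,
\]
with equality for $s=S$. If $s\le\frac12$, then $V$ and $U((1-s)e^x)$ are bounded below on $[x_*,\infty)$, and so $\mathcal J(s)\le\int V(t_0)g(t_0)$. If $s=S$, then $g\le2f$ and $|U((1-S)e^x)|\le|u|+\bar\alpha B$. By \eqref{e:trans} and \eqref{e:moment}, the integral $\mathcal J(S)$ converges absolutely and $e^{-rt}\int Vg\to0$. Thus $\mathcal J(S)=\int V(t_0)g(t_0)$.
\end{proof}

\paragraph{Learning never stops:}
Agents leave a level at a definite rate as soon as enough others are well ahead of them.

\begin{lemma}\label{l:drain}
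Let $\ve\in(0,1]$ and $\Xi\ge1+\Lambda/\kappa$. There is $\sigma>0$, depending only on $\ve,\Xi,\alpha,\beta,r$, such that in every equilibrium $G(x+2,t_0)\ge\ve$ implies $F(x,t_0+2j)\le e^{-\sigma j}$ for all $j\in\mathbb N$. In particular $G(x,t)\to1$ as $t\to\infty$, for every $x$.
\end{lemma}

\begin{proof}
Put $b(t)=e^{-\beta x}\int_x^\infty(V(z,t)-V(x,t))f(z,t)\md z$. For $y\le x$ we have $a(y,t)\ge\mathsf a(b(t))$. By \eqref{e:J}, this gives $\pa_tF(x,t)\le-\ve\,\mathsf a(b(t))F(x,t)$ for $t\ge t_0$. Since $G$ increases in time, it suffices to bound $b$ from below on a subset of $[t_0,t_0+2]$ of measure $\frac12$.

Let $R(y,t)=\bar\alpha\int_y^\infty k(z-y)f(z,t)\md z$. The integral of $k$ over an interval of length one is at most $\Xi$, so
\[
\int_x^{x+1}e^{-\beta y}B(y,t)\md y\le\Xi\,b(t),\qquad\int_x^{x+1}R(y,t)\md y\le\bar\alpha\,\Xi .
\]
Fix $b_1>0$ with $\mathsf s(b_1)\le\frac12$. We may assume that $b\le b_1/(2\Xi)$ on at least half of $[t_0+1,t_0+2]$, since otherwise we are done. By Markov's inequality, $S\le\frac12$ on a subset of $[x,x+1]\times[t_0+1,t_0+2]$ of measure at least $\frac14$. After discarding those $y$ with $\int_{t_0}^{t_0+2}R(y,t)\md t>16\bar\alpha\Xi$, a set of measure at least $\frac18$ remains.

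For $y\in[x,x+1]$ let $\Delta(t)=V(x+2,t)-V(y,t)\ge0$. We use $S(y,t)$ as a competitor in \eqref{e:V} at the point $x+2$. Together with \eqref{e:BB} this gives
\[
(r+R(y,t))\Delta-\Delta'\ge(1-S(y,t))^\beta\big(u(x+2)-u(y)\big)\ge(1-S(y,t))e^{\beta x}.
\]
We integrate backwards from $t_0+2$ and average over $y$. For $t\in[t_0,t_0+1]$ we obtain
\[
b(t)\ge\ve e^{-\beta x}\big(V(x+2,t)-V(x,t)\big)\ge\frac{\ve}{16}\,e^{-2r-16\bar\alpha\Xi}.
\]
This is the required bound. For the last claim take $t_0=0$ and $\ve=G_I(x+2)$.
\end{proof}

\section{Clusters and free riding}\label{s:free}

All our upper bounds on growth rates come from the following property.

\begin{definition}\label{d:cluster}
An equilibrium is \emph{clustered} if there is a Lipschitz function $\xi$ on some half-line $[t_*,\infty)$ such that $0\le\xi'\le\omega\bar a$ almost everywhere and, for all $t\ge t_*$ and $d\ge0$,
\[
F(\xi(t),t)\le\frac1K,\qquad G(\xi(t)+3h+d,t)\le\frac1K\,e^{-d/\theta}.
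\]
\end{definition}

\begin{theorem}\label{t:free}
Let $K\ge K_0$ and $\kappa h\le1$. Then every clustered equilibrium satisfies $\overline\gamma\le C_1\alpha(h)$, where $C_1$ depends only on $\alpha,p,\beta,\theta,r$.
\end{theorem}

\begin{proof}
Fix $t_0\ge t_*$, and condition $f(t_0)$ on $[\xi(t_0),\xi(t_0)+3h]$. This interval has mass $\pi\ge1-2/K\ge\frac12$. We evolve the resulting density by \eqref{e:g} in two ways. The density $g$ uses the equilibrium strategy $S$. The density $\hat g$ uses the strategy $\hat s(t)$ defined by $\alpha(\hat s(t))=\bar a(t)/2$. The concavity of $\alpha$ gives $\hat s\le\frac12$.

\emph{Step 1: the free rider keeps up.} Define $\chi(\ell)=0$ for $\ell\le0$, and
\[
\chi(\ell)=K^{-2}\big(e^{K\ell/(440\omega)}-1\big)\quad(0\le\ell\le h),\qquad\chi(\ell)=\chi(h)+\ell-h\quad(\ell\ge h).
\]
By \eqref{e:h} we have $\chi(h)\ge8\omega$ if $L$ and $K_0$ are large. Let $E(t)=\int\chi(\xi(t)-x)\hat g\md x$, so that $E(t_0)=0$. Jumps never increase $\chi(\xi-x)$. Jumps into $[\xi,\xi+3h]$ set it to zero, and this interval has $f$-mass at least $\frac12$. With $\ell=\xi(t)-x$, it follows that
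\[
E'\le\bar a\int_{\ell>0}\Big[\omega\chi'(\ell)-\frac14k(\ell+3h)\chi(\ell)\Big]\hat g\md x .
\]
For $0<\ell<h$ we have $\frac14k(\ell+3h)\ge Ke^{-4}/4\ge K/220$, so the bracket is at most $(K^{-1}-K\chi)/440$. For $\ell>h$ it is at most $\omega-\chi/4\le-\chi/8$. In both cases it is at most $(h-\chi)/8$. Hence $E'\le\bar a(h-E)/8$, and so $E\le h$. Since $\ell_+\le h+\chi(\ell)$, we obtain
\begin{equation}\label{e:lag}
\int(\xi(t)-x)_+\,\hat g\md x\le2h\qquad\text{for all }t\ge t_0 .
\end{equation}

\emph{Step 2: the free rider saves half of the cost.} The function $f-\pi g$ is non-negative and has mass at most $2/K$. Thus $\bar a\le\int ag+2\bar\alpha/K\le\int ag+\alpha(2/K)$. The function $\psi\circ\alpha^{-1}$ is convex and increasing, and $\psi(2/K)\le4/K$. Jensen's inequality gives
\begin{equation}\label{e:cost}
2\psi(\hat s)\le\int\psi(S)g\md x+\frac4K .
\end{equation}

\emph{Step 3: comparison of the payoffs.} Let $P=e^{\beta\xi}$ and $d=x-\xi$. Then
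\[
U((1-s)e^x)=u(\xi)+P\,U((1-s)e^d),\qquad-d_--\psi(s)\le U((1-s)e^d)\le u(d_+)-\psi(s).
\]
Definition \ref{d:cluster} and $\beta\theta<1$ imply $\int u(d_+)g\le2\int_0^\infty e^{\beta d}G(\xi+d,t)\md d\le Ch$. With \eqref{e:lag} and \eqref{e:cost} we find
\[
\int U((1-S)e^x)g\md x\le u(\xi)+P\big(Ch-2\psi(\hat s)\big),\qquad
\int U((1-\hat s)e^x)\hat g\md x\ge u(\xi)-P\big(2h+\psi(\hat s)\big).
\]
Lemma \ref{l:tail} gives $\xi\le\theta\bar\alpha t+O(1)$, so $e^{-rt}P$ is integrable. Lemma \ref{l:verif} now yields
\[
\int_{t_0}^\infty e^{-rt}P\,\psi(\hat s)\md t\le Ch\int_{t_0}^\infty e^{-rt}P\md t .
\]
By concavity, $\xi'\le2\omega\alpha(\hat s)\le2\omega\alpha(h)(1+\psi(\hat s)/h)$. Therefore
\begin{equation}\label{e:disc}
\int_{t_0}^\infty e^{-rt}P\,\xi'\md t\le C_1\alpha(h)\int_{t_0}^\infty e^{-rt}P\md t\qquad\text{for every }t_0\ge t_* .
\end{equation}

\emph{Step 4: the growth rate.} Let $\Pi(t)=r\int_0^\infty e^{-r\tau}u(\xi(t+\tau))\md\tau$. Since $P=u'(\xi)=1+\beta u(\xi)$, inequality \eqref{e:disc} says that $\Pi'\le C_1\alpha(h)(1+\beta\Pi)$. This means that $u^{-1}(\Pi)$ has derivative at most $C_1\alpha(h)$. As $\xi$ is non-decreasing, $\xi\le u^{-1}(\Pi)$. Finally $\med(t)\le\xi(t)+3h$.
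\end{proof}

\begin{rem}
If $\theta<1$, a clustered equilibrium has $\int e^xf\md x\le Ce^{\xi}$. The same bound then holds for the growth rate of total production.
\end{rem}

\section{Balanced growth path solutions}\label{s:bgp}

In this section $f(x,t)=\phi(x-\gamma t)$, and $F,G,J,a,B$ are evaluated at $t=0$. By \eqref{e:J} and Lemma \ref{l:hjb}(iii), the Boltzmann equation is equivalent to
\begin{equation}\label{e:flux}
\gamma\phi=J .
\end{equation}
When $\bar a>0$, let $\nu(\mathrm dy)=a(y)\phi(y)\md y/\bar a$ be the distribution of learning effort. Estimate \eqref{e:qm} gives $F(x)\,\nu(x,\infty)\le K^pG(x)\,\nu(-\infty,x)$. Hence, whether or not \eqref{e:flux} holds,
\begin{equation}\label{e:haz}
\frac{F(x)}{F(x)+K^pG(x)}\le\nu(-\infty,x)\le\frac{J(x)}{\bar a\,G(x)}\le\int_{-\infty}^xk(x-y)\,\nu(\mathrm dy)\le K .
\end{equation}
If a density satisfies $\theta\phi/G\ge F/(F+K^pG)$, then $(K^p\log F-\log G)'\ge1/\theta$ where $F>0$. At such points
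\begin{equation}\label{e:decay}
G(x+d)\le G(x)F(x)^{-K^p}e^{-d/\theta}\qquad\text{for }d\ge0 .
\end{equation}

\begin{lemma}\label{l:crit}
Every BGP satisfies $\gamma=\theta\bar a$. If $K\ge K_0$, and if $F(x)\le1/K$ and $G(x+3h)\le q$ for some $x$, then the BGP is clustered.
\end{lemma}

\begin{proof}
By \eqref{e:flux} we have $\bar a>0$, and by \eqref{e:haz} the ratio $\phi/G$ tends to $\bar a/\gamma$ at $+\infty$. The Pareto tail forces this limit to be $1/\theta$. Thus \eqref{e:decay} holds. Since $q(1-q)^{-K^p}\le1/K$ and $\theta\le\omega$, the function $\xi(t)=x+\gamma t$ satisfies Definition \ref{d:cluster}.
\end{proof}

\subsection{Existence}

Our unknown is the hazard rate $\lambda=\phi/G$ as a function of the rank $\rho=F(x)$. This removes the translation invariance. Let $\lambda\in C([0,1])$ and $\gamma$ satisfy
\begin{equation}\label{e:box}
\frac{\rho}{\rho+K^p(1-\rho)}\le\theta\lambda(\rho)\le K,\qquad0<\gamma\le\theta\bar\alpha .
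\end{equation}
Then
\[
X(\rho)=\int_{1/2}^\rho\frac{\mathrm d\rho'}{(1-\rho')\lambda(\rho')}
\]
is the quantile function of a probability density $\phi$ with median $0$, and $\phi(X(\rho))=(1-\rho)\lambda(\rho)$. By \eqref{e:decay} the curve $\phi(x-\gamma t)$ lies in $\mathcal F_\Gamma$ with $\Gamma=2^{K^p}$. Lemma \ref{l:hjb} therefore defines $v$, $B$ and $a$. The next lemma excludes the degenerate situation in which nobody learns.

\begin{lemma}\label{l:effort}
There is $a_*>0$, depending only on $\alpha,\beta,\theta,r$, with the following property. If \eqref{e:box} holds and $\theta\lambda\le m$ for some $m\ge1$, then $\bar a\ge a_*m^{-2p}$.
\end{lemma}

\begin{proof}
Let $y\le0\le x$. We subtract \eqref{e:v} at $y$ from \eqref{e:v} at $x$ and use $v'(y)\ge0$. This gives $r(v(x)-v(y))+\gamma v'(x)\ge x-a(y)B(y)$. Integration over $x\in[0,z]$ yields
\begin{equation}\label{e:gap}
(rz+\gamma)\big(v(z)-v(y)\big)\ge\frac{z^2}2-z\,a(y)B(y).
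\end{equation}
Take $z=\theta/m$. Then $G(z)\ge1/(2e)$, and so $v(z)-v(y)\le2eB(y)$. Since $z\le\theta$ and $\gamma\le\theta\bar\alpha$, we obtain $B(y)\ge b_*m^{-2}$ with $b_*=\theta/(4e(r+\bar\alpha)+2\bar\alpha)$. By \eqref{e:doubling}, $a(y)\ge m^{-2p}\mathsf a(b_*)$ for all $y\le0$. We take $a_*=\mathsf a(b_*)/2$.
\end{proof}

Let $\mathcal C\subset C([0,1])\times\R$ be the closed convex set of pairs $(\lambda,\gamma)$ that satisfy \eqref{e:box} and $\gamma\ge\theta a_*K^{-2p}$. Define $\mathcal T(\lambda,\gamma)=(\tilde\lambda,\theta\bar a)$, where $\tilde\lambda(1)=1/\theta$ and, for $\rho<1$,
\begin{equation}\label{e:T}
\tilde\lambda(\rho)=\frac1{\theta\bar a(1-\rho)}\int_0^\rho\!\!\int_\rho^1a(X(\rho_1))\,k\big(X(\rho_2)-X(\rho_1)\big)\md\rho_2\md\rho_1 .
\end{equation}
For $0<\rho<1$ this is the value of $J/(\theta\bar aG)$ at $X(\rho)$.

\begin{theorem}\label{t:bgp}
For all $K\ge1$ and $\kappa>0$, the map $\mathcal T:\mathcal C\to\mathcal C$ is continuous with relatively compact image, and its fixed points are BGPs. In particular a BGP exists.
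\end{theorem}

\begin{proof}
The pair $(\tilde\lambda,\theta\bar a)$ obeys the bounds that define $\mathcal C$, by \eqref{e:haz} and Lemma \ref{l:effort} with $m=K$. The integrand in \eqref{e:T} is bounded, so the functions $(1-\rho)\tilde\lambda$ are uniformly Lipschitz. For $\rho_1<\rho$ we have $X(\rho)-X(\rho_1)\ge\frac\theta K\log\frac{1-\rho_1}{1-\rho}$. With $\ve=\min(\frac12,\kappa\theta/K)$, inequality \eqref{e:haz} gives
\begin{equation}\label{e:end}
|\theta\tilde\lambda(\rho)-1|\le\frac{\bar\alpha}{\bar a}\Big[1-\rho+\Lambda\int_0^\rho\Big(\frac{1-\rho}{1-\rho_1}\Big)^{\ve}\md\rho_1\Big]\le CK^{2p+1}(1-\rho)^\ve .
\end{equation}
Hence the functions $\tilde\lambda$ are equicontinuous on $[0,1]$, and $\mathcal T(\mathcal C)$ is a relatively compact subset of $\mathcal C$.

Let $(\lambda_n,\gamma_n)\to(\lambda,\gamma)$ in $\mathcal C$. Then $X_n\to X$ locally uniformly on $(0,1)$, and $\phi_n\to\phi$ pointwise on the range of $X$. By Scheff\'e's lemma $\phi_n\to\phi$ in $L^1$. Lemma \ref{l:hjb}(ii) gives $a_n\phi_n\to a\phi$ in $L^1$. Thus $\bar a_n\to\bar a$, and $J_n$ converges uniformly to the continuous function $J$. It follows that $\tilde\lambda_n\to\tilde\lambda$ pointwise, and uniformly by equicontinuity.

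Schauder's theorem provides a fixed point. At any fixed point \eqref{e:flux} holds. Moreover \eqref{e:end} and \eqref{e:decay} show that $\phi/G-1/\theta$ is integrable at $+\infty$, so $\phi$ satisfies Assumption \ref{a:tail}.
\end{proof}

\subsection{Multiplicity}

\begin{theorem}\label{t:three}
There are constants $C_0,\gamma_*>0$, depending only on $\alpha,p,\beta,\theta,r$, such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\ge C_0\sqrt K$, there is a BGP with $\gamma\ge\gamma_*$ and $\phi\le2/\theta$.
\item If $K\ge K_0$ and $\kappa h\le1$, there is a clustered BGP. It satisfies $\gamma\le C_1\alpha(h)$.
\item If the hypotheses of (i) and (ii) both hold, there are at least three BGPs.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $O_f=\{(\lambda,\gamma)\in\mathcal C:\max\theta\lambda<2\}$. This set is convex and relatively open, and it contains pairs with $\lambda\equiv1/\theta$. On its closure $\bar a\ge4^{-p}a_*$ by Lemma \ref{l:effort}. Moreover $\phi\le2/\theta$, and $\phi(z)\le2G(x)/\theta$ for $z\ge x$. Inserting \eqref{e:k} into \eqref{e:J} gives
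\[
J(x)\le\bar a\,G(x)+\Lambda\cdot\frac{2\bar\alpha}{\theta\kappa}\cdot\frac{2G(x)}{\theta\kappa}.
\]
Hence $\theta\tilde\lambda\le1+CK/\kappa^2\le\frac32$ if $C_0$ is large, that is $\mathcal T(\overline{O_f})\subset O_f$. Schauder's theorem gives a fixed point in $O_f$. It satisfies $\gamma\ge4^{-p}\theta a_*$.

(ii) Let $O_s=\{(\lambda,\gamma)\in\mathcal C:X(1-q)-X(q)<h\}$. This set is relatively open, and it is convex because $1/\lambda$ is convex in $\lambda$. If $L$ is large, it contains pairs with $\lambda\equiv K/\theta$. Take a point in its closure. Since $\bar a\ge a_*K^{-2p}\ge4q\bar\alpha$, the mean of $a\circ X$ over $(q,1-q)$ is at least $\bar a/2$. By \eqref{e:qm} and $\kappa h\le1$, its mean over $(q,\rho)$ is at least $e^{-p}\bar a/2$ for each $\rho\in(q,1-q)$. Also $k\ge K/e$ on $[0,h]$. We use these bounds in \eqref{e:T}, and recall the lower bound in \eqref{e:box}. For $q<\rho<1-q$ this gives
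\[
(1-\rho)\tilde\lambda(\rho)\ge c\,\big[K(\rho-q)(1-q-\rho)+qK^{-p}\big].
\]
Therefore, if $L$ is large,
\[
\int_q^{1-q}\frac{\mathrm d\rho}{(1-\rho)\tilde\lambda(\rho)}\le\frac CK\log\Big(1+\frac{K^{p+1}}q\Big)\le\frac{C\log K}K<h .
\]
So $\mathcal T(\overline{O_s})\subset O_s$, and there is a fixed point in $O_s$. It is clustered by Lemma \ref{l:crit} with $x=X(q)$, and Theorem \ref{t:free} applies.

(iii) On $\overline{O_f}$ we have $X(1-q)-X(q)\ge\frac\theta2\log\frac{1-q}q>h$, so the two closures are disjoint. We conclude by the three solutions argument of Amann \cite{Am}. For a compact self-map of a closed convex subset of a Banach space, the fixed point index is defined on relatively open sets without fixed points on their boundary. It is additive and homotopy invariant, it vanishes on sets without fixed points, and it equals one for a constant map with value in the set. A linear homotopy to a constant shows that $\mathcal T$ has index one on each of $O_f$, $O_s$ and $\mathcal C$. Its index on $\mathcal C\setminus(\overline{O_f}\cup\overline{O_s})$ is therefore $-1$, which gives a third fixed point. All three profiles have median $0$, so the BGPs are not translates of each other.
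\end{proof}

\begin{rem}
For $\alpha(s)=\alpha_0s^\eta$ the growth rate of the BGP constructed in (ii) is determined up to a logarithm:
\[
cK^{-\eta}\le\gamma\le C(L\log K)^\eta K^{-\eta}.
\]
To see the lower bound, choose $y\in[X(q),0]$ with $a(y)\le3\bar a=3\gamma/\theta$, and let $z=\theta/K$. The interval $[z,X(1-q)]$ has mass at least $1/(2e)-q$, so $B(y)\ge cK(v(z)-v(y))$. Now \eqref{e:gap} gives $B(y)\ge c/(1+K\gamma)$. Since $\mathsf a(b)\ge cb^{\eta/(1-\eta)}$ for $b\le1$, we get $\gamma\ge c(1+K\gamma)^{-\eta/(1-\eta)}$, and the bound follows.
\end{rem}

\subsection{Disappearance of the fast paths}

Up to a logarithm, the condition in Theorem \ref{t:three}(i) is also necessary.

\begin{theorem}\label{t:allslow}
If $K\ge K_0$ and $\kappa^2h\le1$, then every BGP is clustered and satisfies $\gamma\le C_1\alpha(h)$.
\end{theorem}

\begin{proof}
Note that $\kappa h\le1$ and $\kappa\le K$. Translate the BGP so that $G(0)=q$. Then $\nu(0,\infty)\le\frac18$ by \eqref{e:haz}. Choose $R>0$ with $\nu(-\infty,-R)=\frac12$. By \eqref{e:flux}, \eqref{e:haz} and $\gamma=\theta\bar a$, we have $\phi/G\ge1/(2\theta)$ on $[-R,\infty)$. In particular $R\le C\log K$. Set
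\[
G_\kappa(x)=\int_x^\infty e^{-\kappa(z-x)}\phi(z)\md z,\qquad n(x)=\int_{-\infty}^xe^{-\kappa(x-y)}\nu(\mathrm dy).
\]
The bound on $\phi/G$ also gives $G_\kappa(0)\ge q/(1+2\theta\kappa)$. Equation \eqref{e:flux} implies $\theta\phi\ge\Lambda nG_\kappa$, and hence
\[
(\log G_\kappa)'=\kappa-\phi/G_\kappa\le\kappa-\Lambda n/\theta .
\]
We integrate over $[-\ell,0]$ and use $G_\kappa\le1$. For every $\ell>0$ this gives
\[
\frac12\int_{-\ell}^0\min\Big(|y|,\frac1\kappa\Big)\nu(\mathrm dy)\le\int_{-\ell}^0n\md x\le\frac{C(\kappa\ell+\log K)}K .
\]
The choice $\ell=R$ shows that $\nu\{-R\le y\le-1/\kappa\}\le C(\kappa^2+\kappa)h/L\le C/L$. The choice $\ell=1/\kappa$ shows that $\nu[-1/\kappa,-h]\le C/L$. If $L$ is large, it follows that $\nu[-h,0]\ge\frac18$.

For $x\in[-2h,-h]$ we keep only the targets $z\in[-h,0]$ in $J(x)$ and apply \eqref{e:pull}. This yields
\[
8\theta F'(x)\ge c_0K\big(F(x)-F(-2h)\big)+K^{-p}F(-2h).
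\]
Integration gives
\[
1\ge F(-h)-F(-2h)\ge\frac{F(-2h)}{c_0K^{p+1}}\big(K^{c_0L/(8\theta)}-1\big).
\]
Thus $F(-2h)\le1/K$ if $L$ is large. Lemma \ref{l:crit} with $x=-2h$ and Theorem \ref{t:free} finish the proof.
\end{proof}

\section{The low-growth trap}\label{s:trap}

We now return to arbitrary equilibria. We assume neither uniqueness nor convergence to a BGP.

\subsection{Formation and persistence of a cluster}

In the top quantile the solution is almost explicit in terms of the effort spent further down.

\begin{lemma}\label{l:profile}
Let $K\ge2$. In any equilibrium, if $G(x,t)\le q$, then for almost every $z\ge x$
\begin{equation}\label{e:profile}
f(z,t)=f_I(z)\exp\big(A(t)+N(x,t)e^{-\kappa(z-x)}+\ve(z)\big)\qquad\text{with }|\ve(z)|\le1 .
\end{equation}
Moreover $M_t[x,\infty)\le1/K$, and for all $z\ge x$
\begin{equation}\label{e:ratio}
\frac{G(z,t)}{G(x,t)}\le e^2\,\frac{G_I(z)}{G_I(x)} .
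\end{equation}
\end{lemma}

\begin{proof}
Let $a^*(\tau)=\sup_{z\ge x}a(z,\tau)$. For $\tau\le t$ we have $F(x,\tau)\ge\frac12$, so \eqref{e:J} and \eqref{e:pull} give $\pa_\tau G(x,\tau)\ge\frac12K^{-p}a^*(\tau)G(x,\tau)$. Hence
\[
M_t[x,\infty)\le\int_0^ta^*(\tau)G(x,\tau)\md\tau\le2K^pq\le\frac1{2K}.
\]
We solve \eqref{e:f} as a linear equation for $f(z,\cdot)$. The time integral of the loss rate is at most $K\int_0^ta^*G(x,\tau)\md\tau\le\frac12$. The time integral of the gain rate is $\int_{-\infty}^zk(z-y)M_t(\mathrm dy)$. It differs from $A(t)+N(x,t)e^{-\kappa(z-x)}$ by at most $KM_t[x,\infty)\le\frac12$. This proves \eqref{e:profile}. So on $[x,\infty)$, up to a factor $e^{\pm1}$, the density $f$ is $f_I$ times a non-increasing function. This implies \eqref{e:ratio}.
\end{proof}

We say that $f_I$ has a \emph{cliff} at $x_0$ if, with $D=K^{p+2}(1+1/\kappa)$,
\begin{equation}\label{e:cliff}
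G_I(x_0)\le e^{-D}G_I(x_0-h),\qquad G_I(x+h/2)\le e^{-h/(4\theta)}G_I(x)\quad\text{for all }x\ge x_0 .
\end{equation}
By Assumption \ref{a:tail}, the second condition holds whenever $x_0$ is large. The first condition is a ratio that does not depend on $x_0$. No condition is placed on the shape of $f_I$ below $x_0-h$.

\begin{theorem}\label{t:trap}
Let $K\ge K_0$ and $\kappa h\le1$. If $f_I$ satisfies Assumption \ref{a:tail} and has a cliff, then every equilibrium starting from $f_I$ is clustered and satisfies $\overline\gamma\le C_1\alpha(h)$.
\end{theorem}

\begin{proof}
We follow the top $q$-quantile through a sequence of cells. For $n\ge-1$ let
\[
x_n=x_0+nh,\qquad I_n=[x_n,x_{n+1}],\qquad t_n=\inf\{t\ge0:G(x_n,t)\ge q\},\qquad\mu_n=M_{t_{n+1}}-M_{t_n}.
\]
The times $t_n$ are non-decreasing. They are finite by Lemma \ref{l:drain}, and they tend to infinity by Lemma \ref{l:tail}. For $n\ge0$ we have $G_I(x_n)\le e^{-D}<q$, and hence $G(x_n,t_n)=q$. For these $n$ set
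\[
m_n=\mu_n(\R),\qquad N_n=N(x_n,t_n),\qquad Z_n=\log\frac q{G_I(x_n)}-A(t_n),\qquad Y_n=Z_n+\frac{8N_n}K .
\]
The number $Z_n$ measures how far the quantile is ahead of the position that long-range learning alone would give. We prove by induction that for all $n\ge0$
\begin{equation}\label{e:ind}
Y_n\ge Y_*:=\frac K{128\,\theta\kappa}\qquad\text{and}\qquad F(x_{n-1},t_n)\le\frac1K .
\end{equation}
Since $\kappa h\le1$, we have $Y_*\ge L\log K/(128\theta)\ge\log K$.

\emph{Step 1: the lead controls the steepness.} We integrate \eqref{e:profile}, taken at $(x_n,t_n)$, over $[x_n,\infty)$, over $[x_n,x_n+h/2]$ and over $[x_{n+1},\infty)$. By \eqref{e:cliff}, the second interval has $f_I$-mass at least $(1-e^{-h/(4\theta)})G_I(x_n)\ge e^2G_I(x_n)/K$. We obtain
\[
Z_n\le N_n+1,\qquad Z_n\ge N_ne^{-\kappa h/2}+1-\log K,\qquad G(x_{n+1},t_n)\le q\,e^{1+N_ne^{-\kappa h}-Z_n}.
\]
For $0\le w\le1$ we have $e^{-w/2}\ge\frac12$ and $e^{-w/2}-e^{-w}\ge w/6$. Therefore, for all $n\ge0$,
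\begin{equation}\label{e:ZN}
\frac{N_n}2-\log K\le Z_n\le N_n+1,\qquad G(x_{n+1},t_n)\le qKe^{-\kappa hN_n/6}.
\end{equation}
Suppose that $Y_n\ge Y_*$. Then \eqref{e:ZN} gives $Y_*/2\le N_n\le4Y_n$, and so $\kappa hN_n/6\ge2Kh/\omega$. If $L\ge\omega$, this yields $G(x_{n+1},t_n)\le qe^{-Kh/\omega}$. Applying \eqref{e:logG} at $x_{n+1}$ between $t_n$ and $t_{n+1}$, we conclude that
\begin{equation}\label{e:steep}
Y_n\ge Y_*\quad\Longrightarrow\quad N_n\le4Y_n,\qquad G(x_{n+1},t_n)\le\frac q2,\qquad m_n\ge\frac h\omega .
\end{equation}

\emph{Step 2: the population piles up at the cliff.} We have $G(x_0,t_{-1})\le e^{-D}$. If $t_{-1}=0$, this is immediate from \eqref{e:cliff}. Otherwise $G(x_{-1},t_{-1})=q$, and it follows from \eqref{e:ratio} and $e^2q\le1$. We apply \eqref{e:logG} between $t_{-1}$ and $t_0$, at the points $x_0$ and $x_{-1}$. This gives
\[
K\mu_{-1}(-\infty,x_0)\ge D-\log(1/q),\qquad\mu_{-1}(-\infty,x_{-1})\le\log(1/q).
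\]
Thus $\mu_{-1}(I_{-1})\ge D/(2K)$. It follows that $N_0\ge\Lambda e^{-1}D/(2K)\ge D/6$, and so $Y_0\ge D/12-\log K\ge Y_*$. Next, \eqref{e:J} and \eqref{e:pull} give $\pa_tF(x_{-1},t)\le-K^{-p}F(x_{-1},t)\int_{I_{-1}}af$. Hence
\[
F(x_{-1},t_0)\le\exp\big(-K^{-p}\mu_{-1}(I_{-1})\big)\le e^{-K/2}\le\frac1K .
\]
This proves \eqref{e:ind} for $n=0$. In Steps 3 and 4 we assume \eqref{e:ind} for some $n\ge0$ and prove it for $n+1$.

\emph{Step 3: the lead is preserved.} By \eqref{e:logG} and \eqref{e:ind} we have $\mu_n(-\infty,x_{n-1})\le2/K$. Lemma \ref{l:profile} gives $\mu_n[x_{n+1},\infty)\le1/K$. So almost all effort is spent close to the front:
\begin{equation}\label{e:local}
\mu_n(I_{n-1}\cup I_n)\ge m_n-\frac3K .
\end{equation}
We have $\Lambda e^{-2}\ge K/8$. The definition of $N$ and the second condition in \eqref{e:cliff} therefore give
\[
N_{n+1}\ge(1-\kappa h)N_n+\frac K8\Big(m_n-\frac3K\Big),\qquad Z_{n+1}\ge Z_n+\frac h{2\theta}-m_n .
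\]
The unknown total effort $m_n$ cancels in $Y_{n+1}$. Using $3/K\le h/(4\theta)$ and $N_n\le4Y_n$, we find
\[
Y_{n+1}\ge Y_n+\frac h{4\theta}-\frac{8\kappa h}KN_n\ge\Big(1-\frac{32\kappa h}K\Big)Y_n+\frac h{4\theta}\ge Y_* .
\]
In particular the conclusions of \eqref{e:steep} hold for both $n$ and $n+1$.

\emph{Step 4: few agents are left behind.} Let $t\in[t_n,t_{n+1}]$. Then $G(x_{n+2},t)\le q/2\le G(x_n,t)/2$. In $J(x_n,t)$ we keep only $y\in I_{n-1}$ and $z\in[x_n,x_{n+2}]$, and obtain
\[
\pa_t\log G(x_n,t)\ge\frac K{2e^3}\int_{I_{n-1}}af\md y .
\]
Hence $\mu_n(I_{n-1})\le2e^3\log(1/q)/K\le Ch/L$. If $L$ is large, \eqref{e:steep} and \eqref{e:local} now imply
\begin{equation}\label{e:front}
\mu_n(I_n)\ge\frac h{2\omega}\ge\frac1K .
\end{equation}
We use $\tau(t)=\int_{t_n}^t\int_{I_n}af$ as a clock, and write $F_j(t)=F(x_j,t)$. Keeping only the targets $z\in I_n$ in \eqref{e:J} and applying \eqref{e:pull}, we get
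\[
F_{n-1}'\le-K^{-p}F_{n-1}\,\tau',\qquad F_n'\le-\big[c_0K(F_n-F_{n-1})+K^{-p}F_{n-1}\big]\tau' .
\]
The first inequality and \eqref{e:ind} give $F_{n-1}\le K^{-1}e^{-K^{-p}\tau}$. We insert this into the second inequality, using $c_0K\ge K^{-p}$, and integrate. The result is
\[
F_n\le e^{-c_0K\tau}+K^{-1}e^{-K^{-p}\tau}.
\]
At $t_{n+1}$ we have $\tau=\mu_n(I_n)$. By \eqref{e:front}, if $L$ is large,
\[
F(x_n,t_{n+1})\le K^{-c_0L/(2\omega)}+\frac1K\Big(1-\frac12K^{-p-1}\Big)\le\frac1K .
\]
This completes the induction.

\emph{Step 5: conclusion.} For $n\ge1$ and $t\in[t_n,t_{n+1}]$ set
\[
\xi(t)=x_{n-2}+h\,\frac{A(t)-A(t_n)}{m_n}\in[x_{n-2},x_{n-1}].
\]
This function is continuous, and $0\le\xi'\le\omega\bar a$ by \eqref{e:steep}. By \eqref{e:ind} we have $F(\xi(t),t)\le F(x_{n-1},t_n)\le1/K$. For large $n$ and all $d\ge0$, estimate \eqref{e:ratio} and Assumption \ref{a:tail} give
\[
G(\xi(t)+3h+d,t)\le G(x_{n+1}+d,t_{n+1})\le2e^2q\,e^{-d/\theta}\le\frac1K\,e^{-d/\theta}.
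\]
So the equilibrium is clustered, and Theorem \ref{t:free} applies.
\end{proof}

\begin{cor}\label{c:dense}
Let $K\ge K_0$ and $\kappa h\le1$, and let $f_I$ satisfy Assumption \ref{a:tail}. For every $\ve>0$ and $0\le b<1/\theta$ there is a probability density $\tilde f_I$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The difference $\tilde f_I-f_I$ has compact support, and $\int(1+e^{bx})|\tilde f_I-f_I|\md x<\ve$.
\item The new distribution dominates the old one, that is $\tilde G_I\ge G_I$.
\item There are equilibria starting from $\tilde f_I$, and all of them satisfy $\overline\gamma\le C_1\alpha(h)$.
\end{enumerate}
\end{cor}

\begin{proof}
Fix a bounded interval of positive mass, and let $x_0$ be large. Remove the mass $e^DG_I(x_0)$ from this interval, in proportion to $f_I$, and spread it uniformly over $[x_0-h,x_0]$. The new density has a cliff at $x_0$ and satisfies (ii). The integral in (i) is at most $2e^DG_I(x_0)(1+e^{bx_0})$, which tends to zero as $x_0\to\infty$. Property (iii) follows from Theorems \ref{t:exist} and \ref{t:trap}.
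\end{proof}

For $C_0\sqrt K\le\kappa\le1/h$ the corollary applies to the profile of the fast BGP. An arbitrarily small gift of knowledge then lowers the long-run growth rate from at least $\gamma_*$ to at most $C_1\alpha(h)$, whichever equilibrium is played afterwards.

\subsection{Absence of the trap for short-range kernels}

Up to a logarithm, the condition $\kappa h\le1$ cannot be relaxed.

\begin{theorem}\label{t:notrap}
There is $\gamma_*>0$, depending only on $\alpha,p,\beta,\theta,r$, such that for $\kappa\ge K\ge1$ and every $f_I$ satisfying Assumption \ref{a:tail}, every equilibrium has $\underline\gamma\ge\gamma_*$.
\end{theorem}

\begin{proof}
We let $t'\to\infty$ in \eqref{e:logG}, with $t=0$, and use Lemma \ref{l:drain}. The limits $M_\infty(-\infty,x)$ and $N(x)=N(x,\infty)$ are finite, and
\[
R(x):=-\log G_I(x)-M_\infty(-\infty,x)\in[0,N(x)].
\]
Set $E=N+\Lambda R$, so that $0\le E\le KN\le\kappa N$. By Assumption \ref{a:tail} we can write $-\log G_I(x)=x/\theta+\text{const}+\ve(x)$ with $\ve(x)\to0$ as $x\to\infty$. Since $\mathrm dN=\Lambda\md M_\infty-\kappa N\md x$, the function $\hat E=E-\Lambda\ve$ satisfies
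\[
\hat E'=\frac\Lambda\theta-\kappa N\le\frac\Lambda\theta-\hat E+o(1)\qquad(x\to\infty).
\]
Thus $0\le\liminf\hat E\le\limsup\hat E\le\Lambda/\theta$, and consequently $\kappa\int_{x-1}^xN\le2\Lambda/\theta+o(1)$. For each large $x$ we can therefore choose $y\in[x-1,x]$ with $N(y)\le3/\theta$.

Let $T(y)$ be the first time at which $G(y,t)\ge\frac12$. The upper bound in \eqref{e:logG} gives $M_{T(y)}(-\infty,y)\ge-\log(2G_I(y))-3/\theta$. The lower bound in \eqref{e:logG} then gives, for large $x$,
\[
G(y+4,T(y))\ge\frac{e^{-3/\theta}\,G_I(y+4)}{2\,G_I(y)}\ge\frac14e^{-7/\theta}.
\]
Lemma \ref{l:drain} with $\Xi=2$ yields $T(y+2)\le T(y)+C$. Since $T$ is non-decreasing, $T(x+1)\le T(x)+C$ for all large $x$. Hence $\underline\gamma\ge1/C$.
\end{proof}

For $K=1$ the value of $\kappa$ plays no role, so the theorem covers the model without limits to learning. In the introduction, $\gamma_*$ is the smaller of the constants in Theorems \ref{t:three} and \ref{t:notrap}, and $K_0$ is enlarged so that $C_1\alpha(h)<\gamma_*$.

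\begin{rem}
Some questions remain open. We have not shown that trapped equilibria converge to a slow BGP. We also do not know whether, for $\kappa^2h\le1$, equilibria are slow for all initial data with a Pareto tail. Finally, the logarithmic gaps at the two thresholds remain to be closed.
\end{rem}

\end{document}
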